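# Minimal Dimension of One-Sided Linear Couplings in the Generalized Cutting Plane Method for Sparse Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized cutting plane method minimizes a function by means of cuts produced by a coupling and a subgradient selector. For the $\ell_0$ pseudonorm and the Capra coupling, convergence has been proved on compact subsets of the unit sphere of $\mathbb R^n$ from which the vectors with a small nonzero entry have been deleted. We ask whether a better selector, or a better coupling, makes this deletion unnecessary. We consider continuous couplings that are linear in a dual variable $y\in\mathbb R^m$. We call a selector, fixed on the whole sphere, universal if the method converges on every compact subset. For $n\ge3$, we prove that the least $m$ allowing a universal selector is exactly $2n-3$, and that it is $2n-2$ among semialgebraic couplings. Below these thresholds, every selector has a compact set and a starting point for which the iterates converge to a nonoptimal point. As Capra couplings have $m=n$, no source norm admits a universal selector when $n\ge4$. Finally, for the Euclidean norm, $n\ge3$ and any first cut at a point without zero entries, we construct a cone with three generators on which the method fails whatever the later subgradients.

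**Keywords** cutting plane method; generalized convexity; one-sided linear coupling; $\ell_0$ pseudonorm; subgradient selector; lower bound

## 1 Introduction

Kelley's algorithm [6] minimizes a maximum of affine minorants of a convex function, adds a minorant that is exact at the minimizer, and repeats. In generalized convexity, the minorants (cuts) come from a coupling $c$, and the algorithm makes sense for any $c$-subdifferentiable function. Such a function may be discontinuous. A prominent example is the $\ell_0$ pseudonorm, which is subdifferentiable for the Euclidean Capra coupling [4, 7].

The convergence results of Pallaschke and Rolewicz [8, Theorem 9.1.1] and of Rubinov [10, Propositions 9.2, 9.3] rest on forms of equicontinuity of the cuts. In dynamic programming, Ahmed, Cabral and Freitas Paulo da Costa [1] use uniformly Lipschitz cuts, and Zhang and Sun [13] replace discontinuous value functions by Lipschitz regularizations.

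The closest work is that of Rakotomandimby, Chancelier, De Lara and Le Franc [9]. They require equicontinuity only locally, and only of the cuts chosen by a *selector* [9, Theorem 2]. Their assumption still forces the objective function to be continuous on the constraint set [9, Proposition 3]. Accordingly, they minimize $\ell_0$ not over a given compact subset $X$ of the sphere, but over $X\cap R_\eta$, where $R_\eta$ consists of the vectors whose nonzero entries have modulus at least $\eta>0$ [9, Proposition 8]. This preserves the optimal value only if $\eta$ is small enough, which depends on the unknown solutions.

That a sufficient condition fails on $X$ does not mean that the method fails on $X$. One may hope that another selector, another source norm or another coupling removes the need for $R_\eta$. We settle this question for the one-sided linear couplings of Chancelier and De Lara [3], when the selector is fixed before the constraint set, as is the minimal norm selector of [9].

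**Contributions.** In Theorem 3, we show that convergence on all compact sets, for a function with $d$ nested jumps, requires a continuous one-sided linear coupling to have dimension at least $2d-1$. No regularity is asked of the selector. In Theorem 8, we show that this bound is attained for $\ell_0$ on the sphere of $\mathbb R^n$, $n\ge3$. The least dimension is $2n-3$, and it is $2n-2$ among semialgebraic couplings, whereas dimension $n$ suffices for subdifferentiability. Corollary 9 rules out all source norms when $n\ge4$.

The counterexamples behind these results are countable compact sets that depend on the selector. For the Euclidean Capra coupling, Proposition 11 gives spherical triangles that depend only on the first cut.

**Notations and basic definitions.** We write $\langle\cdot\mid\cdot\rangle$ and $\|\cdot\|$ for the Euclidean scalar product and norm, $S$ for the unit sphere of $\mathbb R^n$, and $e_1,\dots,e_n$ for the canonical basis. The number of nonzero entries of $x$ is $\ell_0(x)$. "Countable" includes "finite", and lsc stands for lower semicontinuous.

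**Notions in generalized convexity [3, 9].** Let $\mathcal X$ be a metric space and $\theta\colon\mathcal X\to\mathbb R^m$ be a mapping. The associated *one-sided linear coupling*, of *dimension* $m$, is
$$c(x,y)=\langle\theta(x)\mid y\rangle,\qquad (x,y)\in\mathcal X\times\mathbb R^m. \tag{1}$$
We always assume that $\theta$ is continuous. For the couplings (1), this is equivalent to the assumption of [9] that every $c(\cdot,y)$ is lsc, as one sees by considering $y$ and $-y$.

A *(subgradient) selector* of $h\colon\mathcal X\to\mathbb R$ is a mapping $D\colon\mathcal X\to\mathbb R^m$ with $D(x)\in\partial_ch(x)$ for all $x$. This means that the *cuts*
$$\phi_x=h(x)+\langle\theta(\cdot)-\theta(x)\mid D(x)\rangle$$
satisfy
$$\phi_x\le h\ \text{ on }\mathcal X,\qquad \phi_x(x)=h(x). \tag{2}$$
In that case $h=\sup_x\phi_x$ is lsc. A *run* of the cutting plane method on a compact set $X\subset\mathcal X$, from $x^0\in X$, is given by
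$$g^i=\max_{0\le j<i}\phi_{x^j},\qquad x^i\in\arg\min_Xg^i,\qquad z^i=g^i(x^i),\qquad i\ge1. \tag{3}$$
The sequence $\{z^i\}$ is nondecreasing and bounded above by $\min_Xh$.

**Outline.** Sect. 2 is devoted to the general lower bound. Sect. 3 treats $\ell_0$ and contains the matching constructions and the example on a cone. Appendix A summarizes the results in a table.

## 2 A lower bound on the dimension of the coupling

We state the bound in §2.1. In §2.2, we turn the absence of counterexamples into a local property of the cuts. In §2.3, we use this property to gain two dimensions at each jump of the objective function.

### 2.1 Universal selectors, traps and staircases

**Definition 1** *A selector $D$ of $h$ is* universal *if, for every nonempty compact set $X\subset\mathcal X$ and every run on $X$, we have $z^i\to\min_Xh$ and some cluster point of $\{x^i\}$ minimizes $h$ on $X$.*

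*A* trap *for $D$ is a compact set $X\subset\mathcal X$, together with a point $x^0\in X$, such that*

- *the run on $X$ from $x^0$ is unique;*
- *the sequence $\{x^i\}_{i\ge0}$ converges, and neither its terms nor its limit minimize $h$ on $X$;*
- *$\lim_iz^i<\min_Xh$.*

Universality asks for the two conclusions of [9, Theorem 2] on all compact sets. In a trap both conclusions fail, and tie-breaking plays no role. The set-valued dual selectors of [9] are covered by taking any single-valued selection.

**Definition 2** *A* staircase of height $d$ *for $h$ consists of nonempty sets $Z_0,\dots,Z_d\subset\mathcal X$ and real numbers $h_0<\dots<h_d$ such that*

- *$h=h_k$ on $Z_k$, for every $k$;*
- *every $p\in Z_k$ with $k<d$ has an* exit path*, that is, a continuous $\gamma\colon[0,1]\to\mathcal X$ with $\gamma(0)=p$ and $\gamma(]0,1])\subset Z_{k+1}$.*

**Theorem 3** *Let $\mathcal X$ be a separable metric space and $\theta\colon\mathcal X\to\mathbb R^m$ be continuous. Let $h\colon\mathcal X\to\mathbb R$ have a staircase of height $d\ge1$. If $h$ has a selector without trap for the coupling (1), then*
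$$m\ge2d-1.$$
*If, in addition, some point of $Z_0$ has an exit path $\gamma$ such that $\theta\circ\gamma$ is real analytic on $]0,1[$, then $m\ge2d$.*

The idea is to attach to each point the subspace on which the nearby cuts remain bounded, and to follow its growth along the staircase. In the rest of Sect. 2, we work in the setting of Theorem 3, with a fixed selector without trap.

### 2.2 Local boundedness of the cuts

**Lemma 4** *Let $a,p,q\in\mathcal X$ satisfy $h(p)<\min\{h(a),h(q)\}$ and $\phi_a(q)<\phi_a(p)$. Then $q$ has an open neighborhood $N$ such that*
$$x\in N\ \text{ and }\ \phi_a(x)<\phi_a(q)\implies\phi_x(q)\ge\phi_a(q).$$

**Proof.** Suppose not. Then there is a sequence $q^l\to q$ with $\phi_a(q^l)<\phi_a(q)$ and $\phi_{q^l}(q)<\phi_a(q)$. We extract inductively a subsequence $\{x^i\}_{i\ge1}$ such that $h(x^i)>h(p)$ for all $i\ge1$, and
$$\phi_a(x^j)<\phi_a(x^i),\qquad\phi_{x^j}(x^i)<\phi_a(x^i),\qquad 1\le j<i. \tag{4}$$
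This is possible because the finitely many strict inequalities required of $x^i$ hold at $q$, hence near $q$, the cuts being continuous and $h$ being lsc.

Set $x^0=a$ and $X=\{p,q\}\cup\{x^i: i\ge0\}$. This set is compact, and $p$ is the only minimizer of $h$ on it. Fix $i\ge1$ and let $g^i=\max_{0\le j<i}\phi_{x^j}$. By (4), we have $g^i(x^i)=\phi_a(x^i)$. We compare this value with those at the other points of $X$.

- If $x$ is $p$, $q$ or some $x^l$ with $l>i$, then $g^i(x)\ge\phi_a(x)>\phi_a(x^i)$.
- If $0\le l<i$, then $g^i(x^l)=h(x^l)>h(p)\ge\phi_a(p)>\phi_a(x^i)$, by (2).

Thus $x^i$ is the unique minimizer of $g^i$ on $X$, and $\{x^i\}$ is the unique run from $a$. We have $x^i\to q$ and $z^i\to\phi_a(q)<\phi_a(p)\le h(p)$. This is a trap, a contradiction. □

Let $E=\mathbb R^{m+1}$ and $\Theta(x)=(1,\theta(x))\in E$. We write $\phi_x=\Phi_x\circ\Theta$, where $\Phi_x$ is the linear form on $E$ with coefficients $\big(h(x)-\langle\theta(x)\mid D(x)\rangle,\,D(x)\big)$. For $p\in\mathcal X$, we define the linear subspace
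$$L(p)=\{\xi\in E:\ x\mapsto\Phi_x(\xi)\text{ is bounded on some neighborhood of }p\}. \tag{5}$$
We call $p$ *stable* if $\Theta(p)\in L(p)$, and *unstable* otherwise.

**Lemma 5**

*(a) For every $p\in\mathcal X$, we have $L(x)\supset L(p)$ for all $x$ near $p$. The mapping $L$ takes countably many values.*

*(b) Let $a,p\in\mathcal X$ satisfy $h(p)<h(a)$. Then $\phi_a$ takes countably many values on the set*
$$A=\{q\in\mathcal X:\ q\text{ is unstable},\ h(q)>h(p),\ \phi_a(q)<\phi_a(p)\}.$$

**Proof.** (a) Choose a basis of $L(p)$, and an open neighborhood $U$ of $p$ on which $x\mapsto\Phi_x(\xi)$ is bounded for each basis vector $\xi$. Then $L(x)\supset L(p)$ for $x\in U$. Consequently, for each integer $r$, the restriction of $L$ to $\{x:\dim L(x)=r\}$ is locally constant. As this set has a countable base, $L$ takes countably many values on it.

(b) Let $q\in A$, and let $N$ be given by Lemma 4. For all $x$ in the open set $N'=N\cap\{\phi_a<\phi_a(q)\}$, we have
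$$\phi_a(q)\le\Phi_x(\Theta(q))\le h(q).$$
Hence $\Theta(q)\in L(x)$ for all $x\in N'$. As $q$ is unstable, it follows that $L(x)\ne L(q)$ on $N'$. In other words, $q$ minimizes $\phi_a$ on $\{x\in N:L(x)=L(q)\}$.

We conclude by the classical argument that counts local minimum values. Fix a countable base of $\mathcal X$. Then
$$\phi_a(q)=\inf\{\phi_a(x):x\in B,\ L(x)=\Lambda\}$$
for some $B$ in the base and some value $\Lambda$ of $L$. By (a), there are countably many pairs $(B,\Lambda)$. □

### 2.3 Growth of the dimension along a staircase

**Lemma 6** *There is a stable point $q\in Z_1$ with $\dim L(q)\ge2$. Under the analyticity assumption of Theorem 3, there is one with $\dim L(q)\ge3$.*

**Proof.** Let $\gamma$ be an exit path of a point $p\in Z_0$, chosen as in Theorem 3 in the analytic case.

First, we show that $\phi_{\gamma(s)}(\gamma(t))<\phi_{\gamma(s)}(p)$ for some $s,t\in\,]0,1]$. Suppose not, and consider the functions
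$$f_s(t)=\frac{\phi_{\gamma(s)}(\gamma(t))-\phi_{\gamma(s)}(p)}{h_1-\phi_{\gamma(s)}(p)},\qquad s\in\,]0,1].$$
By (2), the denominators are at least $h_1-h_0>0$, and each $f_s$ maps $[0,1]$ into $[0,1]$. The $f_s$ thus form a bounded subset of a finite dimensional subspace of $C([0,1])$, so they are equicontinuous. This contradicts $f_s(0)=0$ and $f_s(s)=1$ as $s\downarrow0$.

Second, set $a=\gamma(s)$ for such an $s$. By the intermediate value theorem, $\phi_a\circ\gamma$ takes on $]0,1[$ uncountably many values smaller than $\phi_a(p)$. By Lemma 5(b), only countably many of them are taken at unstable points. By Lemma 5(a), there are therefore a subspace $\Lambda$ and an uncountable set $T\subset\,]0,1[$ such that $\phi_a\circ\gamma$ is injective on $T$ and
$$\Theta(\gamma(t))\in L(\gamma(t))=\Lambda,\qquad\forall t\in T.$$
The vectors $\Theta(\gamma(t))$, $t\in T$, are distinct and have first coordinate $1$. Hence $\dim\Lambda\ge2$, and any $q\in\gamma(T)$ is suitable.

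Lastly, suppose that $\theta\circ\gamma$ is analytic on $]0,1[$. As $T$ has an accumulation point in $]0,1[$, any linear form vanishing on $\Lambda$ vanishes on the whole path $\Theta\circ\gamma$. So this path lies in $\Lambda$. If $\dim\Lambda=2$, then $\theta\circ\gamma$ lies in an affine line, and some $t\in\,]0,1[$ satisfies $\theta(\gamma(t))=\frac12\theta(p)+\frac12\theta(\gamma(1))$. By (2),
$$h_1=\phi_{\gamma(t)}(\gamma(t))=\tfrac12\phi_{\gamma(t)}(p)+\tfrac12\phi_{\gamma(t)}(\gamma(1))\le\tfrac12(h_0+h_1),$$
which is false. Hence $\dim\Lambda\ge3$. □

**Lemma 7** *Let $k<d$ and let $p\in Z_k$ be stable. Then there is a stable point $q\in Z_{k+1}$ with $\dim L(q)\ge\dim L(p)+2$.*

**Proof.** Let $\gamma$ be an exit path of $p$. We write $v(t)=\Theta(\gamma(t))$ and $F_s=\Phi_{\gamma(s)}$. By (2),
$$F_s(v(t))\le h_{k+1}=F_s(v(s)),\qquad F_s(v(0))\le h_k,\qquad\forall s,t\in\,]0,1]. \tag{6}$$
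Consider the subspace
$$M=\{\xi\in E:\ \limsup_{s\downarrow0}|F_s(\xi)|<+\infty\}.$$
We have $v(0)\in L(p)\subset M$. Using a basis of $M$, we see that the restrictions of the $F_s$ to $M$ remain bounded in norm as $s\downarrow0$. Let $w(t)$ be the orthogonal projection of $v(t)$ on $M^\perp$. The path $w$ is continuous and $w(0)=0$. We are going to count the directions that it takes.

First, the vector $v(t)-w(t)$ belongs to $M$ and tends to $v(0)$ as $t\downarrow0$. By (6),
$$F_t(w(t))=h_{k+1}-F_t\big(v(t)-w(t)\big)\ge h_{k+1}-h_k-o(1),\qquad t\downarrow0. \tag{7}$$
By (7) and Lemma 5(a), we can fix $\tau\in\,]0,1]$ such that
$$w(t)\ne0\quad\text{and}\quad L(\gamma(t))\supset L(p),\qquad\forall t\in\,]0,\tau]. \tag{8}$$

Second, we show that $w/\|w\|$ takes uncountably many values on $]0,\tau]$. As it is continuous, it suffices to show that it is not constant. If it were, we would have $w(t)=\mu(t)w(\tau)$ with $\mu(t)>0$ and $\mu(t)\to0$ as $t\downarrow0$. By (6),
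$$F_t(w(\tau))\le h_{k+1}-F_t\big(v(\tau)-w(\tau)\big),$$
and the right-hand side is bounded as $t\downarrow0$ because $v(\tau)-w(\tau)\in M$. We would get $\limsup_{t\downarrow0}F_t(w(t))\le0$, contradicting (7).

Third, we show that $w$ takes countably many values on
$$I=\{t\in\,]0,\tau]:\gamma(t)\text{ is unstable}\}.$$
Equivalently, we show that $v(I)$ meets countably many cosets of $M$. For a sequence $\sigma=\{s_j\}\subset\,]0,1]$ tending to $0$, let
$$M_\sigma=\{\xi\in E:\ \sup_j|F_{s_j}(\xi)|<+\infty\}\supset M.$$
Call $\sigma$ *saturated* if $|F_{s_j}(\xi)|\to+\infty$ for every $\xi\notin M_\sigma$. Every such sequence has a saturated subsequence: take a subsequence for which $\dim M_\sigma$ is maximal.

If $\xi\notin M$, then $|F_{s_j}(\xi)|\to+\infty$ along some sequence, so that $\xi\notin M_\sigma$ for some saturated $\sigma$. Hence $M$ is the intersection of the $M_\sigma$ with $\sigma$ saturated. As $E$ is finite dimensional, finitely many of them suffice. It is therefore enough to prove, for one fixed saturated $\sigma$, that $v(I)$ meets countably many cosets of $M_\sigma$.

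Let $t\in I$ with $v(t)\notin M_\sigma$. By saturation and the upper bound in (6), we have $F_{s_j}(v(t))\to-\infty$, whereas $F_{s_j}(v(0))$ is bounded. So $t$ belongs to one of the sets
$$I_J=\{t\in I:\ F_{s_j}(v(t))<F_{s_j}(v(0)),\ \forall j\ge J\},\qquad J\in\mathbb N.$$
For $j\ge J$, Lemma 5(b) with $a=\gamma(s_j)$ shows that $F_{s_j}$ takes countably many values on $v(I_J)$. The subspace $K_J=\bigcap_{j\ge J}\ker F_{s_j}$ is the intersection of finitely many of these kernels. Thus $v(I_J)$ meets countably many cosets of $K_J$, hence of $M_\sigma\supset K_J$. Taking the union over $J$, and adding the coset $M_\sigma$ itself, ends the third step.

Lastly, suppose that $\dim L(\gamma(t))\le\dim L(p)+1$ for all $t\in\,]0,\tau]\setminus I$. By (8) and $L(p)\subset M$, the projection of $L(\gamma(t))$ on $M^\perp$ then has dimension at most one. It contains $w(t)$, since $\gamma(t)$ is stable. By Lemma 5(a), these vectors $w(t)$ lie on countably many lines through the origin. Together with the third step, this shows that $w/\|w\|$ takes countably many values on $]0,\tau]$, contradicting the second step. □

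**Proof of Theorem 3.** We start from the point given by Lemma 6 and apply Lemma 7 successively for $k=1,\dots,d-1$. We obtain $q\in Z_d$ with $\dim L(q)\ge2d$, and with $\dim L(q)\ge2d+1$ in the analytic case. Since $\dim L(q)\le m+1$, the result follows. □

## 3 Exact thresholds for sparse minimization problems

From now on, $\mathcal X=S$ and $h=\ell_0$. We state the thresholds in §3.1 and construct optimal couplings in §3.2. In §3.3, we return to the Euclidean Capra coupling, on convex cones.

### 3.1 Least dimension of a coupling with a universal selector

**Theorem 8** *Let $n\ge3$, and consider $\ell_0$ on $S$ with the couplings (1).*

*(i) Let $\theta\colon S\to\mathbb R^m$ be continuous. Suppose that $m<2n-3$, or that $m<2n-2$ and $\theta$ is semialgebraic or real analytic. Then every selector has a trap.*

*(ii) There are a continuous $\theta\colon S\to\mathbb R^{2n-3}$ and a polynomial $\theta\colon S\to\mathbb R^{2n-2}$, each of which admits a universal selector. For these selectors, all cluster points of all runs are optimal.*

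Part (ii) is proved in §3.2.

**Proof of Theorem 8(i).** The sets $Z_k=\{x\in S:\ell_0(x)=k+1\}$ form a staircase of height $d=n-1$. Indeed, if $p\in Z_k$ and $p_j=0$, then
$$\gamma(t)=(p+te_j)/\sqrt{1+t^2} \tag{9}$$
is an exit path. If $\theta$ is real analytic, so is $\theta\circ\gamma$. If $\theta$ is semialgebraic, so is $\theta\circ\gamma$. A semialgebraic function of one real variable is analytic outside a finite set [2], so $t\mapsto\theta(\gamma(\varepsilon t))$ is then analytic on $]0,1[$ for small $\varepsilon>0$. Theorem 3 gives the result. □

The Capra coupling [4] with source norm $|||\cdot|||$ is given on $S$ by $\theta(x)=x/|||x|||$, and has dimension $n$. A Capra-subgradient of $\ell_0$ on $\mathbb R^n$, at a point of $S$, is in particular a subgradient of its restriction to $S$.

**Corollary 9** *If $n\ge4$, then for every source norm, every Capra-subgradient selector of $\ell_0$ has a trap in $S$. The same holds for $n=3$ if the source norm is semialgebraic or is an $\ell_r$ norm, $1<r<\infty$.*

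**Proof.** We have $n<2n-3$ for $n\ge4$, and $n<2n-2$ for $n=3$. Theorem 8(i) thus covers all cases except that of the $\ell_r$ norms with $n=3$. For these, the path (9) from $e_1$ gives $\theta(\gamma(t))=(e_1+te_2)/(1+t^r)^{1/r}$, which is analytic on $]0,1[$, and Theorem 3 applies. □

In particular, for $n\ge3$, the set $R_\eta$ cannot be dropped from [9, Proposition 8], even if the minimal norm selector is replaced by any other selector on $S$.

### 3.2 Two couplings with a universal selector

Let $\chi(0)=0$ and $\chi(r)=1$ for $r>0$. We use the elementary symmetric polynomials
$$u_k(x)=\sum_{\substack{J\subset\{1,\dots,n\}\\|J|=k+1}}\ \prod_{j\in J}x_j^2,\qquad k=1,\dots,n-1.$$
We have $u_k(x)>0$ if and only if $\ell_0(x)\ge k+1$. Hence, on $S$,
$$\ell_0=1+\sum_{k=1}^{n-1}\chi(u_k),\qquad 0\le u_2\le u_1\sum_jx_j^2=u_1. \tag{10}$$

For $r\ge0$, we set $Q_0(r)=0$ and $Q_t(r)=1-(1-r/t)^2$ if $t>0$. Up to scaling, these parabolas form the nonconstant part of the minimax concave penalty [12] and of the CEL0 penalty [11]. For $r,t\ge0$, they satisfy
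$$Q_t(r)\le\chi(r),\qquad Q_t(0)=0,\qquad \lim_{t\to r}Q_t(r)=Q_r(r)=\chi(r). \tag{11}$$
Moreover, for fixed $t$, we have $Q_t(r)\ge0$ for all small $r\ge0$.

Each parabola uses two dimensions. To save one dimension, we treat $u_1$ and $u_2$ together, by means of a convex function with infinitely many affine pieces. By Theorem 8(i), no semialgebraic construction can achieve this saving.

**Proof of Theorem 8(ii).** To define a selector, it suffices to give affine functions $\phi_x$ of $\theta$ that satisfy (2). Their linear parts are then the vectors $D(x)$.

First, we define the polynomial coupling and its cuts by
$$\theta=(u_1,u_1^2,\dots,u_{n-1},u_{n-1}^2),\qquad\phi_x=1+\sum_{k=1}^{n-1}Q_{u_k(x)}\circ u_k. \tag{12}$$
By (10) and (11), these cuts satisfy (2) and, at every $\bar x\in S$,
$$\lim_{x\to\bar x}\phi_x(\bar x)=\ell_0(\bar x). \tag{13}$$

Second, we define the coupling of dimension $2n-3$. Let $\psi\colon\mathbb R_+\to\mathbb R_+$ interpolate $r\mapsto r^2$ linearly between consecutive points of $2^{\mathbb Z}$, with $\psi(0)=0$. This function is continuous and convex. For $\sigma\in2^{\mathbb Z}$, set
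$$\Delta_\sigma(r)=\psi(r)-3\sigma r+2\sigma^2.$$
The function $\Delta_\sigma$ vanishes on $[\sigma,2\sigma]$ and equals $2\sigma^2$ at $0$. By convexity, it is nonnegative, and it is smaller than $2\sigma^2$ on $]0,2\sigma]$.

Let $C=\{(r_1,r_2):r_1\ge r_2\ge0\}$ and $t\in C\setminus\{0\}$. Whenever $t_k>0$, define $\sigma_k\in2^{\mathbb Z}$ by $\sigma_k\le t_k<2\sigma_k$. If $t_2=0$, set $\sigma_2=\sigma_1$. In both cases $\sigma_2\le\sigma_1$. We set
$$P_t(r)=2-\frac{\Delta_{\sigma_1}(r_1)+\Delta_{\sigma_2}(r_2)}{2\sigma_2^2},\qquad r\in C,$$
and we set $P_0=0$. For $r,t\in C$, the following properties hold.

- (P1) $P_t(0)$ is a nonpositive integer. Indeed, it equals $1-(\sigma_1/\sigma_2)^2$ if $t\ne0$.
- (P2) $P_t(r)\le\chi(r_1)+\chi(r_2)$. Indeed, $P_t\le2$ everywhere, $P_t(r)\le1$ if $r_2=0$, and (P1) covers $r=0$.
- (P3) If $r\ne0$, equality holds in (P2) for all $t$ close enough to $r$, including $t=r$. Indeed, for such $t$, each positive $r_k$ belongs to $[\sigma_k,2\sigma_k]$, so that $\Delta_{\sigma_k}(r_k)=0$. If $r_2=0$, the second term of the fraction equals $1$.
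- (P4) If $t\ne0$, then $P_t(r)>P_t(0)$ for all small enough $r\ne0$. Indeed, $\Delta_\sigma<\Delta_\sigma(0)$ on $]0,2\sigma]$.

We take
$$\begin{aligned}\theta&=\big(u_1,\ u_2,\ \psi\circ u_1+\psi\circ u_2,\ u_3,u_3^2,\dots,u_{n-1},u_{n-1}^2\big),\\ \phi_x&=1+P_{(u_1(x),u_2(x))}\circ(u_1,u_2)+\sum_{k=3}^{n-1}Q_{u_k(x)}\circ u_k.\end{aligned} \tag{14}$$
The dimension is $3+2(n-3)=2n-3$. Each $\phi_x$ is an affine function of $\theta$, because $\psi(r_1)$ and $\psi(r_2)$ have the same coefficient in $P_t$. By (10), (11), (P2), (P3) and $P_0=0$, these cuts satisfy (2). They also satisfy (13) whenever $\ell_0(\bar x)\ge2$.

Third, we consider a run on a compact set $X\subset S$, for either (12) or (14). Let $\bar z=\lim_iz^i\le\min_X\ell_0$, and let $\bar x\in X$ be any cluster point. For $j<i$, we have $\phi_{x^j}(x^i)\le z^i\le\bar z$. As is usual for cutting plane methods, we let $i\to\infty$ along a subsequence converging to $\bar x$, and get
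$$\phi_{x^j}(\bar x)\le\bar z,\qquad\forall j\ge0.$$
If (13) holds at $\bar x$, we let $j\to\infty$ along the same subsequence and obtain $\ell_0(\bar x)\le\bar z\le\min_X\ell_0$. Then $\bar x$ is optimal and $\bar z=\min_X\ell_0$.

Lastly, there remains the case of (14) with $\ell_0(\bar x)=1$. Then $\bar x$ is optimal and all the $u_k(\bar x)$ vanish. We claim that some iterate satisfies $\ell_0(x^i)=1$. Its cut is then the constant $1$, so that $\bar z=1=\min_X\ell_0$.

Suppose instead that $u_1(x^i)>0$ for all $i\ge0$. By (P1) and (11), the numbers $\phi_{x^j}(\bar x)$ are integers not exceeding $1$. They therefore attain their maximum $\beta$, at some index $j_0$. As $\bar x\in X$, we have
$$z^i\le g^i(\bar x)\le\beta,\qquad\forall i\ge1.$$
Now take $i>j_0$ with $x^i$ close enough to $\bar x$. By (P4) and the nonnegativity of the parabolas near $0$, we get
$$z^i\ge\phi_{x^{j_0}}(x^i)>\phi_{x^{j_0}}(\bar x)=\beta,$$
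a contradiction. □

**Remark 10** *Theorem 8 also holds for the rank function on the Frobenius unit sphere of $n\times n'$ matrices, $3\le n\le n'$. For (i), the diagonal matrices provide the staircase and its exit paths. For (ii), we evaluate the $u_k$ at the singular values of a matrix $A$. Up to sign, this gives coefficients of the characteristic polynomial of $AA^\top$, which are polynomials in $A$, and the proof is unchanged.*

### 3.3 Failure of the Euclidean Capra-cutting plane method on a cone

Pointed closed convex cones, deprived of the origin, are Capra-convex sets [5, Corollary 2.6]. They are thus natural constraint sets for the coupling $\theta(x)=x$ on $S$ used in [9]. We show that the method fails on such sets, even if all subgradients but the first are chosen with full knowledge of the problem and of the past iterates.

**Proposition 11** *Let $n\ge3$ and let $c$ be the Euclidean Capra coupling. Let $x^0\in S$ satisfy $\ell_0(x^0)=n$, and let $y^0\in\partial_c\ell_0(x^0)$. There is a pointed convex cone $K$, generated by $x^0$ and two other vectors, such that $X=K\cap S$ satisfies $\min_X\ell_0=1$ and has the following property.*

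*For any run (3) on $X$ from $x^0$ whose first cut is given by $y^0$, and whose later cuts are given by arbitrary $y^i\in\partial_c\ell_0(x^i)$,*

- *we have $\ell_0(x^i)=n$ and $z^i<0$, for all $i\ge1$;*
- *every cluster point of $\{x^i\}$ has at least $n-1$ nonzero entries.*

**Proof.** First, we describe the cuts at a point $x\in S$ with $\ell_0(x)=n$ (see [7] for the complete subdifferential). As $\ell_0\le n$, the point $x$ maximizes $\langle\cdot\mid y\rangle$ on $S$ for any $y\in\partial_c\ell_0(x)$. So $y=\lambda x$ with $\lambda\ge0$, and the cut is
$$x'\mapsto n-\lambda\big(1-\langle x\mid x'\rangle\big)=n-\tfrac\lambda2\|x'-x\|^2. \tag{15}$$
It is at most $n-1$ at $x'=(x-x_ne_n)/\sqrt{1-x_n^2}$, whence
$$1\le\lambda\big(1-\sqrt{1-x_n^2}\big)\le\lambda x_n^2. \tag{16}$$

Second, we construct $K$. Write $a=x^0$ and $y^0=\lambda_0a$, and let $\phi^0$ be the first cut. By symmetry, we may suppose that $a_n>0$. Then $a=\alpha e_n-\beta b$, where $\alpha,\beta\in\,]0,1[$, $b\in S$, $b_n=0$ and $b_j\ne0$ for $j<n$. As $n\ge3$, there is $q\in S$ with $q_n=0$ such that $\rho=\|q-b\|$ satisfies
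$$0<\rho<\min_{j<n}|b_j|,\qquad4\lambda_0\rho^2<\alpha^2. \tag{17}$$
We set
$$\kappa=\langle q\mid b\rangle=1-\rho^2/2\in\,]0,1[,\qquad\delta=\beta(1-\kappa^2),\qquad b'=b+\delta e_n.$$
Let $K$ be generated by $a$, $q$ and $b'$. Every $x\in X\setminus\{q\}$ satisfies $x_n>0$, so $K$ is pointed. Since $a+\beta b'=(\alpha+\beta\delta)e_n$, we have $e_n\in X$ and $\min_X\ell_0=1$.

The derivative at $t=0$ of $\langle a\mid q+tb'\rangle/\|q+tb'\|$ is
$$\langle a\mid b'\rangle-\langle a\mid q\rangle\langle q\mid b'\rangle=\alpha\delta-\beta+\beta\kappa^2=(\alpha-1)\delta<0.$$
As $\lambda_0>0$ by (16), the point $q$ is not a local minimizer of $\phi^0$ on $X$.

Third, we consider a point $x$ of $T=\{x\in X:\phi^0(x)<\phi^0(q)\}$. The inequality $\langle a\mid x\rangle<\langle a\mid q\rangle$ gives
$$0<\alpha x_n<\beta\big(\langle b\mid x\rangle-\kappa\big)=\tfrac\beta2\big(\rho^2-\|x-b\|^2\big).$$
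Hence $\|x-b\|<\rho$, and $\ell_0(x)=n$ by (17). It also follows that
$$\alpha x_n<\rho\big(\rho-\|x-b\|\big)\le\rho\|x-q\|.$$
By (15), (16) and (17), the value at $q$ of any cut at $x$ is at most
$$n-\frac{\|x-q\|^2}{2x_n^2}<n-\frac{\alpha^2}{2\rho^2}<n-2\lambda_0\le\phi^0(q). \tag{18}$$

Lastly, we show by induction that $x^i\in T$ for all $i\ge1$. If $x^j\in T$ for $1\le j<i$, then $g^i=\phi^0$ near $q$, by (18). As $q$ is not a local minimizer of $\phi^0$ on $X$, we get $\phi^0(x^i)\le z^i<\phi^0(q)$, so $x^i\in T$.

Thus $\ell_0(x^i)=n$. Every cluster point is within distance $\rho$ of $b$, so its first $n-1$ entries are nonzero by (17). Finally, $\lambda_0\ge1/\alpha^2$ by (16), and therefore
$$z^i<\phi^0(q)=\phi^0(e_n)-\lambda_0(\alpha+\beta\kappa)\le1-1/\alpha<0.\qquad\square$$

## 4 Conclusion

For $n\ge3$, we have determined the least dimension of a continuous one-sided linear coupling for which a single selector makes the cutting plane method minimize $\ell_0$ on every compact subset of the sphere. It is $2n-3$ in general and $2n-2$ among semialgebraic couplings (Theorem 8). Hence some restriction on the constraint set, such as the one in [9], is unavoidable for a fixed Capra selector when $n\ge4$, and already when $n=3$ for the Euclidean norm. With the couplings (12) and (14), no restriction is needed.

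We make no claim about convergence rates, nor about the cost of the nonconvex subproblems (3). For general couplings, we do not know whether the thresholds decrease when the subgradient may depend on past iterates, or when only convex cones are allowed as constraints.

## A Appendix: summary table

| | coupling | dimension | constraint sets | outcome |
|---|---|---|---|---|
| [9, Proposition 8] | Euclidean Capra | $n$ | compact subsets of $S\cap R_\eta$ | the minimal norm selector converges |
| Proposition 11 | Euclidean Capra | $n$ | a spherical triangle depending on the first cut | all later choices fail |
| Theorem 8(i) | any continuous | $\le2n-4$ | a compact set depending on the selector | every selector fails |
| Theorem 8(i) | any continuous semialgebraic, or analytic | $\le2n-3$ | a compact set depending on the selector | every selector fails |
| Theorem 8(ii) | continuous, (14) | $2n-3$ | all compact subsets of $S$ | one selector converges |
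| Theorem 8(ii) | polynomial, (12) | $2n-2$ | all compact subsets of $S$ | one selector converges |

Table 1: The cutting plane method for $\ell_0$ on $S\subset\mathbb R^n$, $n\ge3$, with one-sided linear couplings

## References

[1] S. Ahmed, F. G. Cabral, and B. Freitas Paulo da Costa. Stochastic Lipschitz dynamic programming. *Mathematical Programming*, 191:755–793, 2022.

[2] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer-Verlag, Berlin, 1998.

[3] J.-P. Chancelier and M. De Lara. Hidden convexity in the $l_0$ pseudonorm. *Journal of Convex Analysis*, 28(1):203–236, 2021.

[4] J.-P. Chancelier and M. De Lara. Constant along primal rays conjugacies and the $l_0$ pseudonorm. *Optimization*, 71(2):355–386, 2022.

[5] J.-P. Chancelier, M. De Lara, A. Le Franc, and S. Rakotomandimby. What are Capra-convex sets? arXiv:2509.06392, version of April 2026.

[6] J. E. Kelley, Jr. The cutting-plane method for solving convex programs. *Journal of the Society for Industrial and Applied Mathematics*, 8(4):703–712, 1960.

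[7] A. Le Franc, J.-P. Chancelier, and M. De Lara. The Capra-subdifferential of the $\ell_0$ pseudonorm. *Optimization*, 73(4):1229–1251, 2024.

[8] D. Pallaschke and S. Rolewicz. *Foundations of Mathematical Optimization*. Kluwer Academic Publishers, Dordrecht, 1997.

[9] S. Rakotomandimby, J.-P. Chancelier, M. De Lara, and A. Le Franc. Subgradient selector in the generalized cutting plane method with an application to sparse optimization. *Optimization Letters*, 2025. Statement numbers refer to the preprint of December 27, 2024.

[10] A. Rubinov. *Abstract Convexity and Global Optimization*. Kluwer Academic Publishers, Dordrecht, 2000.

[11] E. Soubies, L. Blanc-Féraud, and G. Aubert. A continuous exact $\ell_0$ penalty (CEL0) for least squares regularized problem. *SIAM Journal on Imaging Sciences*, 8(3):1607–1639, 2015.

[12] C.-H. Zhang. Nearly unbiased variable selection under minimax concave penalty. *The Annals of Statistics*, 38(2):894–942, 2010.

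[13] S. Zhang and X. A. Sun. Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization. *Mathematical Programming*, 196:935–985, 2022.
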